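# A short identification proof for the mediated probabilities of causation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rubinstein, Cuellar and Malinsky identified the total, direct and indirect mediated probabilities of causation for a binary exposure, mediator and outcome. We prove their theorem, under the same hypotheses, by taking the expectation of one identity among binary variables. Setting the exposure level in this identity to zero gives the total probability, and setting it to one gives the indirect probability. Earlier arguments first compute conditional distributions of the counterfactual mediator and outcomes and then recombine them. Our proof omits these steps, and an example shows that the calculation still applies when their conclusions are false.

**Keywords:** Probability of causation, mediation analysis, identification, monotonicity

## 1 Introduction

When an exposed person suffers a harm, how likely is it that the harm would have been avoided without the exposure? The probability of causation makes this question precise. A court may face it when a worker develops heart failure after years of handling a solvent. If the worker also developed hypertension, the court may further ask whether the solvent acted through blood pressure or by another route.

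Rubinstein, Cuellar and Malinsky [1] introduced three mediated probabilities of causation for questions of this second kind. Their main result, Theorem 1 of [1], expresses all three in terms of observed data. However, its proof treats the total and indirect probabilities separately. Each derivation stratifies on a counterfactual mediator, removes conditioning events one at a time, and appeals to a prior identification result for the unmediated probability of causation.

We give a single calculation that covers both. We multiply a nested potential outcome by the indicator of the conditioning event. Monotonicity reduces the product to terms that each contain one potential mediator and one potential outcome, and the expectations of these terms factor. The proof relies on no earlier identification result.

Apart from [1], the nearest work is that of Zhou and Sun [2]. They show that independent causal mechanisms remain independent given a complete factual record, and use this to recover the identification of posterior causal effects by Lu et al. [3]. Their Theorem 1(i) and Sections 3.1–3.2 can be combined to derive the formulas of [1]. This is the shortest existing route we know, and we compare our proof with it below. Dawid, Humphreys and Musio [4] give a related product formula when there is no direct effect, and Kawakami and Tian [5] study a different mediation decomposition.

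Our algebraic ingredients are familiar. Deleting a counterfactual event that monotonicity makes redundant underlies the classical formula for the probability of causation [6], and Maiti, Plecko and Bareinboim [7] develop such reductions in general. Writing the indicator of a response type as a difference of binary potential responses is standard for instrumental variables [8], and expanding a nested outcome linearly in the mediator is standard in mediation analysis [9]. Our contribution is to apply these devices before computing any conditional probability of one counterfactual given another, which makes the intermediate results unnecessary.

Section 2 fixes notation. Section 3 states the theorem, explains the argument, and compares it with earlier ones. Section 4 concludes. Appendix A contains supplementary results. The complete proof of the theorem is in Appendix B.1 and does not depend on them.

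## 2 Background

We observe $O=(X,A,M,Y)$, where $X$ is an arbitrary covariate vector and the exposure $A$, mediator $M$ and outcome $Y$ take values in $\{0,1\}$. The potential mediators $M(a)$ and potential outcomes $Y(a,m)$ are also binary, and $Y(a)=Y(a,M(a))$. Statements conditional on $X=x$ are understood for almost every $x$.

The unmediated probability of causation is
$$
\tau(x)=P(Y(0)=0\mid Y(1)=1,X=x).
$$
The product of two ordered binary variables equals the smaller one. Hence $Y(1)\ge Y(0)$ gives $Y(1)Y(0)=Y(0)$, and taking expectations yields the classical expression [6]
$$
1-\tau(x)=\frac{\mathbb E[Y(0)\mid X=x]}{\mathbb E[Y(1)\mid X=x]}.
$$
We will not use this formula, but the same multiplication settles the mediated case.

## 3 Mediated probabilities of causation

### 3.1 Total, direct and indirect probabilities

The estimands of [1] concern people who, if exposed, would experience both the mediating event and the outcome. Write this event as
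$$
S=\{Y(1,M(1))=1,\ M(1)=1\}=\{Y(1,1)=1,\ M(1)=1\}.
$$
The total mediated probability of causation $\delta$, the probability of indirect causation $\psi$, and the probability of direct causation $\zeta$ are
$$
\begin{aligned}
\delta(x)&=P\big(Y(0,M(0))=0\mid S,X=x\big),\\
\psi(x)&=P\big(Y(1,M(0))=0,\ Y(0,M(0))=0\mid S,X=x\big),\\
\zeta(x)&=P\big(Y(1,M(0))=1,\ Y(0,M(0))=0\mid S,X=x\big).
\end{aligned}
$$

### 3.2 Identification

The following conditions are Assumptions 6–11 of [1]. They are imposed for all $a,m\in\{0,1\}$ and some $\epsilon>0$.

**Assumption 1** (Consistency). If $A=a$, then $M=M(a)$. If $A=a$ and $M=m$, then $Y=Y(a,m)$.

**Assumption 2** (Monotonicity). $Y(1,1)\ge Y(1,0)\ge Y(0,0)$, $\;Y(1,1)\ge Y(0,1)$, and $M(1)\ge M(0)$.

**Assumption 3** (Exposure ignorability). $A\perp\{Y(1,1),Y(1,0),Y(0,1),Y(0,0),M(1),M(0)\}\mid X$.

**Assumption 4** (Cross-world ignorability). $\{Y(1,1),Y(1,0),Y(0,1),Y(0,0)\}\perp\{M(1),M(0)\}\mid X$.

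**Assumption 5** (Exposure and mediator positivity). $P(A=a,M=m\mid X)\ge\epsilon$ almost surely.

**Assumption 6** (Outcome positivity). $P(Y=1\mid A=1,M=1,X)\ge\epsilon$ almost surely.

The observed regressions are
$$
\mu_{am}(x)=P(Y=1\mid A=a,M=m,X=x),\qquad \gamma_a(x)=P(M=1\mid A=a,X=x).
$$

**Theorem 1** (Identification; Rubinstein, Cuellar and Malinsky). *If Assumptions 1–6 hold, then*
$$
\psi(x)=\left[1-\frac{\mu_{10}(x)}{\mu_{11}(x)}\right]\left[1-\frac{\gamma_0(x)}{\gamma_1(x)}\right],\tag{1}
$$
$$
\delta(x)=\left[1-\frac{\mu_{00}(x)}{\mu_{11}(x)}\right]\left[1-\frac{\gamma_0(x)}{\gamma_1(x)}\right]+\left[1-\frac{\mu_{01}(x)}{\mu_{11}(x)}\right]\frac{\gamma_0(x)}{\gamma_1(x)},\tag{2}
$$
$$
\zeta(x)=\delta(x)-\psi(x).\tag{3}
$$

The proof in Appendix B.1 averages the identity
$$
\mathbf 1_S\,Y(a,M(0))=\{M(1)-M(0)\}\,Y(a,0)+M(0)\,Y(a,1).
$$
In words, there are two ways to belong to $S$ and have $Y(a,M(0))=1$. Either exposure switches the mediator on and $Y(a,0)=1$, or the mediator is present regardless and $Y(a,1)=1$. In both cases monotonicity already guarantees membership in $S$, so no further condition appears on the right. The mean of the right side is then found by replacing each $M$ with the corresponding $\gamma$ and each $Y$ with the corresponding $\mu$.

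### 3.3 Other related arguments

We suppress $x$ in this subsection. Each of the proofs discussed here must connect the marginal means of the counterfactuals to $\gamma_a$ and $\mu_{am}$. They differ in how they handle the conditioning on $S$.

The route through [2] establishes three intermediate facts:

1. Given $S$, the potential mediators remain independent of the potential outcomes.
2. $P(M(0)=1\mid S)=\gamma_0/\gamma_1$.
3. $P(Y(a,m)=1\mid S)=\mu_{am}/\mu_{11}$ for all $a,m$.

It then combines them by summing over the values of $M(0)$. The proof in [1] carries out two such summations, one conditional on $M(1)=1$ for $\delta$ and one conditional on $S$ for $\psi$. Both take their weights from a separately proved formula for the probability of causation, and the second passes through fact 2.

Our proof replaces the three facts and their recombination with one identity and its expectation. Independence is used only in the population where it is assumed, so it never has to be transferred to a subpopulation. Nor are the three facts implicit in the calculation. Appendix A gives a model, outside Assumption 4, in which all three are false and averaging the identity still yields (1)–(3).

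## 4 Conclusion

The identification theorem for mediated probabilities of causation follows from one individual-level identity, evaluated at the two exposure levels. The earlier proofs are also elementary. The simplification consists in removing their intermediate results and treating the total and indirect probabilities together.

The argument concerns identification only, and we do not revisit the estimators of [1]. It also depends on binary variables and on monotonicity. Without monotonicity, the factors $M(1)$ and $Y(1,1)$ are not absorbed, and one generally has to work with bounds such as those of [2].

## References

1. Rubinstein M, Cuellar M, Malinsky D. Mediated probabilities of causation. arXiv:2404.07397; 2024.
2. Zhou L, Sun X. Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307; 2026.
3. Lu Z, Geng Z, Li W, Zhu S, Jia J. Evaluating causes of effects by posterior effects of causes. Biometrika. 2023;110:449–465.
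4. Dawid AP, Humphreys M, Musio M. Bounding causes of effects with mediators. Sociological Methods & Research. 2024;53:28–56.
5. Kawakami Y, Tian J. Mediation analysis for probabilities of causation. Proceedings of the AAAI Conference on Artificial Intelligence. 2025;39(25):26823–26832.
6. Tian J, Pearl J. Probabilities of causation: bounds and identification. Annals of Mathematics and Artificial Intelligence. 2000;28:287–313.
7. Maiti A, Plecko D, Bareinboim E. Counterfactual identification under monotonicity constraints. Proceedings of the AAAI Conference on Artificial Intelligence. 2025;39(25).
8. Imbens GW, Angrist JD. Identification and estimation of local average treatment effects. Econometrica. 1994;62:467–475.
9. VanderWeele TJ. A unification of mediation and interaction: a 4-way decomposition. Epidemiology. 2014;25:749–761.
10. Yu A, Ge L, Elwert F. Detecting and understanding the difference between natural mediation effects and their randomized interventional analogues. arXiv:2407.02671; 2024.

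## Appendix A: Additional theoretic results

The calculation also shows exactly how much cross-world independence each formula needs. Similar covariance expressions for average natural effects appear in [10].

**Proposition 1.** *Keep Assumptions 1–3, 5 and 6, and weaken Assumption 4 to*
$$
Y(a,m)\perp M(a)\mid X\qquad\text{for all }a,m.\tag{4}
$$
*Let $\psi^{*}(x)$ and $\delta^{*}(x)$ denote the right sides of (1) and (2). Then*
$$
\begin{aligned}
\psi^{*}(x)-\psi(x)&=\frac{\operatorname{Cov}\{M(0),\,Y(1,1)-Y(1,0)\mid X=x\}}{\gamma_1(x)\mu_{11}(x)},\\[4pt]
\delta^{*}(x)-\delta(x)&=\frac{\operatorname{Cov}\{M(1),\,Y(0,0)\mid X=x\}}{\gamma_1(x)\mu_{11}(x)}.
\end{aligned}
$$
*In particular, each of (1) and (2) holds if and only if its covariance is zero.*

**Example.** Take $X$ constant. Independently draw a fair coin $A$, a uniform variable $U$ on $(0,1)$, and a uniformly chosen row of the table below. Set $Y(a,m)=\mathbf 1\{U\le t_{am}\}$, and define $M$ and $Y$ by consistency.

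| $(M(0),M(1))$ | $t_{00}$ | $t_{01}$ | $t_{10}$ | $t_{11}$ |
|:-:|:-:|:-:|:-:|:-:|
| $(0,0)$ | $0$ | $1/2$ | $1/4$ | $3/4$ |
| $(0,1)$ | $0$ | $0$ | $0$ | $1/2$ |
| $(1,1)$ | $0$ | $1/4$ | $1/2$ | $1$ |

Assumptions 1–3, 5 and 6 hold by construction. Condition (4) holds because the average of $t_{am}$ is the same at both values of $M(a)$. We have
$$
(\gamma_0,\gamma_1)=(1/3,\,2/3),\qquad(\mu_{00},\mu_{01},\mu_{10},\mu_{11})=(0,\,1/4,\,1/4,\,3/4).
$$
Both covariances in Proposition 1 vanish, since $t_{00}=0$ and $t_{11}-t_{10}=1/2$ in every row. Thus (1)–(3) hold, with $\psi=1/3$, $\delta=5/6$ and $\zeta=1/2$.

Nevertheless, all three facts listed in Section 3.3 fail:

1. $P(Y(1,0)=1\mid S,M(0)=m)$ is $0$ for $m=0$ and $1/2$ for $m=1$.
2. $P(M(0)=1\mid S)=2/3$, whereas $\gamma_0/\gamma_1=1/2$.
3. $P(Y(0,1)=1\mid S)=1/6$, whereas $\mu_{01}/\mu_{11}=1/3$.

## Appendix B: Proofs

All probabilities and expectations below are conditional on $X=x$, which we omit from the notation. We abbreviate $M_a=M(a)$ and $Y_{am}=Y(a,m)$.

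### B.1 Identification

*Proof of Theorem 1.* The observed regressions are the counterfactual means:
$$
\gamma_a=\mathbb E[M_a\mid A=a]=\mathbb E[M_a],\qquad
\mu_{am}=\mathbb E[Y_{am}\mid A=a,M_a=m]=\mathbb E[Y_{am}].\tag{5}
$$
In each case the first equality is consistency. Assumption 3 then removes the condition $A=a$, and Assumption 4 removes $M_a=m$.

Multiply $Y(a,M_0)=(1-M_0)Y_{a0}+M_0Y_{a1}$ by $\mathbf 1_S=M_1Y_{11}$. Monotonicity gives $M_1M_0=M_0$ and $Y_{11}Y_{am}=Y_{am}$, so
$$
\mathbf 1_S\,Y(a,M_0)=(M_1-M_0)Y_{a0}+M_0Y_{a1}.\tag{6}
$$
By Assumption 4 and (5), the right side has mean $(\gamma_1-\gamma_0)\mu_{a0}+\gamma_0\mu_{a1}$, and $P(S)=\gamma_1\mu_{11}$. The latter is positive by Assumptions 5 and 6. Dividing and subtracting from one gives
$$
P\big(Y(a,M_0)=0\mid S\big)=\left[1-\frac{\mu_{a0}}{\mu_{11}}\right]\left[1-\frac{\gamma_0}{\gamma_1}\right]+\left[1-\frac{\mu_{a1}}{\mu_{11}}\right]\frac{\gamma_0}{\gamma_1}.\tag{7}
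$$
For $a=0$ this is (2). For $a=1$ the last term vanishes, and the left side is $\psi$ because $Y(1,M_0)=0$ forces $Y(0,M_0)=0$ by monotonicity. This is (1). Finally, the events defining $\psi$ and $\zeta$ partition the event defining $\delta$, which gives (3). $\square$

**Remark 1.** The versions of the estimands that condition on the observed event $\{Y=1,M=1,A=1\}$ have the same values. By consistency this event equals $S\cap\{A=1\}$, and Assumption 3 removes $A=1$.

**Remark 2.** The proof also covers the weaker conditions given for the individual estimands in Appendix B.1 of [1]. For a fixed $a$, identity (6) needs only $M_1\ge M_0$ and $Y_{11}\ge Y_{am}$ for $m=0,1$. To evaluate its mean, it suffices to have consistency together with
$$
A\perp(Y_{11},Y_{am},M_0,M_1),\qquad Y_{am}\perp(M_0,M_1),\qquad m=0,1,
$$
and positivity of $P(A=0)$, $P(A=1,M=1)$ and both $P(A=a,M=m)$. The denominator is then
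$$
P(S)=P(S\mid A=1)=P(Y=1,M=1\mid A=1)=\gamma_1\mu_{11},
$$
so (7) holds whenever $\mu_{11}>0$. Taking $a=0$ identifies $\delta$. Taking $a=1$ identifies $\psi$ under Assumption 2, which [1] retains for that estimand.

### B.2 Covariance formulas

*Proof of Proposition 1.* Condition (4) suffices for (5) and for $P(S)=\mathbb E[M_1Y_{11}]=\gamma_1\mu_{11}$. Identity (6) uses no independence. Write its right side as
$$
M_1Y_{a0}+M_0(Y_{a1}-Y_{a0}).
$$
By (4), the mean of the first product factors when $a=1$, and the mean of the second factors when $a=0$. The remaining product contributes a covariance:
$$
\begin{aligned}
\gamma_1\mu_{11}(1-\psi)&=\gamma_1\mu_{10}+\gamma_0(\mu_{11}-\mu_{10})+\operatorname{Cov}(M_0,\,Y_{11}-Y_{10}),\\
\gamma_1\mu_{11}(1-\delta)&=\gamma_1\mu_{00}+\gamma_0(\mu_{01}-\mu_{00})+\operatorname{Cov}(M_1,\,Y_{00}).
\end{aligned}
$$
Without the covariances, the right sides equal $\gamma_1\mu_{11}(1-\psi^{*})$ and $\gamma_1\mu_{11}(1-\delta^{*})$. Subtracting these and dividing by $\gamma_1\mu_{11}$ proves the claim. $\square$
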